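# $k$-wise Independent Errors Can Restore the Curse of Dimensionality for Multi-dimensional Functional Data

Claude

*Autonomous unpublished manuscript*

*Abstract:* For $n$ images of $N$ pixels, Wang and Cao bound the squared error of a robust network estimator by $(nN^\nu)^{-\theta/(\theta+1)}$, up to logarithms, with $\theta$ free of the dimension $d$. The gain $N^\nu$ requires the score variance at every pixel to be $O(N^{-\nu})$. We show that no estimator retains this bound uniformly when the pixels are only uncorrelated. Let the errors in each image be $k$-wise independent, for any fixed $k\ge2$, with a known density of finite Fisher information. Over nested additive models with four Lipschitz layers and width of order $\log^2(2n)$, the minimax rate is $N^{-2/(2+d)}$, up to a factor $N^\varepsilon$, for all $n$ below a small power of $N$. Independent Gaussian errors allow $(nN)^{-2/3}$ up to logarithms. We also treat ReLU networks of logarithmic depth with $n^{\alpha+o(1)}$ weights, when the normalized error covariance has eigenvalues at most $N^{-\nu}=n^{-\gamma+o(1)}$ and $1<\alpha<\gamma$. The risk is then at least $N^{-\nu/\alpha-o(1)}$, which is polynomially above the Gaussian rate. This bound is sharp when the number of weights is just below $n^2$.

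*Key words and phrases:* Curse of dimensionality; Functional data analysis; Limited independence; Minimax lower bound; Reed–Muller codes; ReLU networks.

## 1 Introduction

We ask how much the pixels of an image can contribute to estimating a structured location function from $n$ independent images. Wang and Cao (2022) proposed an M-estimator over sparse ReLU networks for this problem. For the compositional classes of Schmidt-Hieber (2020), they state the rate

$$
(nN^\nu)^{-\theta/(\theta+1)}\log^6(nN^\nu), \tag{1}
$$

so that each image counts as $N^\nu$ observations. Their Assumption (A6) asks the score to have variance $O(N^{-\nu})$ at every pixel. A fixed marginal error distribution therefore forces $\nu=0$, even if all pixels are independent.

There is a natural way to try to improve this. For Gaussian errors, Wang, Cao and Shang (2021) obtain (1) from a bound $O(N^{-\nu})$ on the largest eigenvalue of the covariance matrix divided by $N$. Uncorrelated pixels satisfy that condition with $\nu=1$. Robust methods often turn covariance bounds into Gaussian rates, so one may expect the eigenvalue condition to suffice without normality. We show that it does not.

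We first review what is known. Cai and Yuan (2011) found the minimax rates for the mean of discretely sampled curves. Robust counterparts are due to Kalogridis and Van Aelst (2023) and, on multi-dimensional domains, to Kalogridis, Nagy and Cavazzutti (2026). Li (2026) gives a Hölder lower bound for deep regression with repeated measurements. These optimality results concern smoothness classes, whose rates already depend on $d$ under independence.

The closest work is Peng, Prasadan and Neykov (2026). They prove that a covariance bound yields the Gaussian minimax rate over star-shaped sets, provided that $n$ is at least of the order of the local entropy. At the other extreme, Comminges et al. (2021) show that heavy tails destroy the benefit of sparsity when one vector is observed. Image data lie between these cases, with many subjects but even more network weights. We know of no earlier polynomial separation from the Gaussian rate in which the sample size, the entropy and the number of pixels are polynomially related.

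This paper makes three contributions. First, under $k$-wise independence, the minimax rate of a nested additive class with four Lipschitz layers and width of order $\log^2(2n)$ is essentially that of an unstructured function of $d$ variables. This holds even when every $k$ errors are exactly independent standard normal, and it persists for $n$ up to a small power of $N$. Second, over the network class itself, the Gaussian rate fails under the eigenvalue condition once the number of weights is $n^\alpha$ with $\alpha>1$ and is polynomially smaller than $N^\nu$. Third, we prove an upper bound for arbitrary bounded classes with entropy up to a small multiple of $n^2$. It matches the network lower bound at $\alpha=2$.

Section 2 sets up the model, Section 3 states the results, Section 4 describes the construction, and Section 5 discusses its scope. All proofs are in the Appendix.

## 2 The model and the network class

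### 2.1 FDA model

We observe

$$
Y_{ij}=f_0(\mathbf X_j)+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N.
$$

The pixels $\mathbf X_j$ form the grid $\{1/m,2/m,\dots,1\}^d$, where $m$ is a power of two and $N=m^d$. The vectors $\boldsymbol\epsilon_i=(\epsilon_{ij})_{j\le N}$ are i.i.d., and their law on $\mathbb R^N$ is unknown. Write $\langle f,g\rangle_N=N^{-1}\sum_j f(\mathbf X_j)g(\mathbf X_j)$, with norm $\|\cdot\|_N$.

### 2.2 Sparse ReLU networks

Let $\sigma(x)=\max(x,0)$. As in Wang and Cao (2022), $\mathcal F(L,\mathbf p,s)$ consists of the networks with activation $\sigma$, $L$ hidden layers, widths $\mathbf p$, at most $s$ nonzero parameters, and $\|f\|_\infty\le1$. In each layer, the largest absolute weight plus the largest absolute shift is at most one. Their estimator minimizes $\sum_{i,j}\rho(Y_{ij}-f(\mathbf X_j))$ over this class, for a convex loss $\rho$ with score $\psi=\rho'$.

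## 3 Theoretical limits of location estimation

### 3.1 Definitions and notations

We use $\log$ for the logarithm in base two and $\ln$ for the natural logarithm.

Let $\mathcal K$ be a function class and $\mathcal E$ a family of error laws. The minimax risk $\mathcal R(\mathcal K,\mathcal E)$ is the infimum of all $u$ for which some estimator, possibly randomized, satisfies

$$
\mathbb P\big(\|\widehat f-f_0\|_N^2>u\big)\le 1/4
$$

for every $f_0\in\mathcal K$ and every law in $\mathcal E$. The minimax expected loss is at least $\mathcal R/4$.

Fix $\boldsymbol\beta=(\beta_0,\dots,\beta_3)\in(0,\infty)^4$. Let $\mathcal H_\ell$ be the set of functions $[0,1]\to[0,1]$ in the $\beta_\ell$-Hölder ball of radius one, where $\beta_\ell=1$ means Lipschitz. For a width $w$, define

$$
\mathcal A_0=\{\mathbf x\mapsto g(x_l):\ g\in\mathcal H_0,\ l\le d\},
$$

$$
\mathcal A_\ell=\Big\{g\Big(\frac{u_1+\dots+u_v}{v}\Big):\ g\in\mathcal H_\ell,\ v\le w,\ u_1,\dots,u_v\in\mathcal A_{\ell-1}\Big\},
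$$

and put $\mathcal A(w)=\mathcal A_3$. The class $\mathcal A_1$ is the generalized additive model that Wang and Cao use to illustrate their Assumption (A1). Nested models of this kind were studied by Horowitz and Mammen (2007).

Averages have arbitrarily high smoothness. Hence $\mathcal A(w)$ lies in a compositional class of (A1), with

$$
\theta=2\min_\ell\beta_\ell^*,\qquad \beta_\ell^*=\beta_\ell\prod_{\ell'>\ell}(\beta_{\ell'}\wedge1).
$$

We also write $\bar\beta=\beta_0\beta_1\beta_2\beta_3$. In the Lipschitz case, $\theta=2$ and $\bar\beta=1$.

### 3.2 Assumptions

We use two error conditions and one asymptotic regime.

**(B1)** Any $k$ of $\epsilon_{11},\dots,\epsilon_{1N}$ are independent with density $\phi$. Here $k\ge2$, and $\phi$ is a known absolutely continuous density with $I_\phi=\int(\phi')^2/\phi<\infty$. We call this family $\mathcal E_k(\phi)$.

**(B2)** The errors have mean zero and variance at most one, and $\lambda_{\max}\{\mathrm{Cov}(\boldsymbol\epsilon_1)/N\}\le N^{-\nu}$, where $0<\nu\le1$. We call this family $\mathcal V_\nu$.

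**(B3)** The numbers $d$, $\nu$ and $1<\alpha<\gamma$ are fixed. As $n\to\infty$,

$$
s=n^{\alpha+o(1)},\qquad N^\nu=n^{\gamma+o(1)},\qquad \min_{1\le l\le L}p_l\asymp s,\qquad C_0\log N\le L=O(\log N),
$$

where $C_0$ is a sufficiently large absolute constant.

Assumption (B1) allows normal and Cauchy errors and their mixtures. For every square-integrable score, it implies $\lambda_{\max}\{\mathrm{Cov}(\psi(\boldsymbol\epsilon_1))/N\}=O(N^{-1})$. If $\phi$ is symmetric and positive and $\rho$ is Huber's loss, Assumptions (A3)–(A6) of Wang and Cao hold with $\nu=0$. Assumption (B2) is the eigenvalue condition for the quadratic loss. The depth and widths in (B3) have the orders prescribed by their Assumption (A2).

### 3.3 Rates over compositional classes

**Theorem 3.1.** *Fix $d$, $\boldsymbol\beta$, $\varepsilon>0$, and $k,\phi$ as in (B1). There are positive constants $c,C,N_0$ such that, whenever $N\ge N_0$, $1\le n\le N^c$ and $w\ge C\log^2(2n)$,*

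$$
\mathcal R\big(\mathcal A(w),\mathcal E_k(\phi)\big)\ \ge\ N^{-\frac{2\bar\beta}{2\bar\beta+d}-\varepsilon}.
$$

The next statement supplies two elementary comparisons. Its constants do not depend on $n$, $N$ or $w$.

**Proposition 3.2.**

*(i) If every $\beta_\ell\le1$, then $\mathcal R(\mathcal A(w),\mathcal E_k(\phi))\le CN^{-2\bar\beta/(2\bar\beta+d)}$.*

*(ii) For any $\boldsymbol\beta$ and fully independent standard normal errors, the minimax risk over $\mathcal A(w)$ is at most $C\{w^3/(nN)\}^{\theta/(\theta+1)}$.*

Thus the exponent in Theorem 3.1 is sharp when every $\beta_\ell\le1$. The estimator in (i) smooths a single image and ignores the compositional structure. No method using that structure and $N^c$ images improves its rate by more than $N^\varepsilon$.

For any $\boldsymbol\beta$ and any $\nu>0$, suppose that

$$
\frac{2\bar\beta}{2\bar\beta+d}<\frac{\nu\theta}{\theta+1}.
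$$

For small $\varepsilon$, the lower bound then exceeds (1) by a power of $N$. The inequality holds for all large $d$, so (B1) permits no positive dimension-free value of $\nu$ in a uniform bound of the form (1). In the Lipschitz case, the value $\nu=1$ suggested by the eigenvalue condition already fails for two-dimensional images.

### 3.4 Rates over the network class

**Theorem 3.3.** *Under (B3),*

$$
\mathcal R\big(\mathcal F(L,\mathbf p,s),\mathcal V_\nu\big)\ge N^{-\nu/\alpha-o(1)}.
$$

*If $\nu=1$, then also $\mathcal R(\mathcal F(L,\mathbf p,s),\mathcal E_k(\phi))\ge N^{-2/\alpha-o(1)}$ for every fixed $k,\phi$ as in (B1).*

For Gaussian laws in $\mathcal V_\nu$, the risk is at most $n^{-1+o(1)}(s/N^\nu)$; see Appendix A.4. The first lower bound equals $n^{-1+o(1)}(s/N^\nu)^{1/\alpha}$. The factor gained over the pixelwise mean, whose risk is $O(1/n)$, is therefore at best the $\alpha$-th root of the Gaussian factor.

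The network class is star-shaped. Consequently, the conclusion of Peng, Prasadan and Neykov (2026) can fail when $n$ is any fixed power below one of the number of parameters.

**Theorem 3.4.** *There are absolute constants $c,C>0$ with the following property. Let $2\le n\le N^\nu$. Let $\mathcal K$ be a class of functions bounded by one that is covered by at most $\exp(H)$ balls of $\|\cdot\|_N$-radius $N^{-\nu/2}$, where $n\log N\le H\le cn^2$. Then*

$$
\mathcal R(\mathcal K,\mathcal V_\nu)\le\frac Cn\Big(\frac{H}{N^\nu}\Big)^{1/2}.
$$

*In particular, under (B3) with $s=\lfloor n^2/\log^3n\rfloor$ and $\gamma>2$,*

$$
\mathcal R\big(\mathcal F(L,\mathbf p,s),\mathcal V_\nu\big)=N^{-\nu/2+o(1)}.
$$

## 4 Construction

We divide the pixels into groups and label the groups by the points of a vector space over a finite field. On each group, $f_0$ encodes one bit of the value of an unknown polynomial. An image is informative only on a random algebraic set of groups.

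Three facts make this work.

1. Any $k$ groups enter the set independently, so the errors can be made $k$-wise independent.
2. Polynomials have few degrees of freedom on the set, so $n$ images do not determine the polynomial.
3. The encoded bit is a parity of a few entries of small tables, so it has a short compositional representation.

The algebraic ingredients come from other fields. Random polynomials are a classical source of $k$-wise independence (Joffe, 1974). Restriction to algebraic subsets underlies the local decoding of Reed–Muller codes (Yekhanin, 2012). Lemma A.3 is the subfield interpolation device of Bhargava et al. (2022), which follows the work of Kedlaya and Umans (2011) on polynomial evaluation.

The proof of Theorem 3.4 combines conditioning to reduce mutual information, as in Raghavendra and Tan (2012), with medians of means and a change of measure in the spirit of Catoni and Giulini (2017).

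## 5 Discussion

The gain $N^\nu$ in (1) cannot be obtained uniformly from decorrelation alone. It needs further information, such as vanishing pixel variances, joint normality, or a sample size comparable to the entropy. Our results limit extensions of the theorem of Wang and Cao and do not contradict it.

Their scope is restricted in three ways. First, the bounds are minimax, and the least favorable joint error law varies with $f_0$, although under (B1) its $k$-dimensional marginals do not. Second, for a fixed large width $w$, Theorem 3.1 covers $n\le\exp(c\sqrt w)$. It does not cover a class held fixed while $n\to\infty$. Third, the network exponent is determined only at $\alpha=2$, and the estimator attaining it comes from an existence argument.

## Appendix

### A.1 Polynomials observed on random algebraic sets

Let $\mathbb F$ be a field of characteristic two with $Q$ elements. Let $k\ge2$, $1\le b<M$ and $r$ be integers with

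$$
r\ge kMn^{1/b},\qquad Q\ge4r. \tag{2}
$$

Write $\mathcal P_r$ for the polynomials over $\mathbb F$ in $M$ variables of total degree at most $r$. For $F\in\mathcal P_r$ and $z\in\mathbb F^M$, put $\omega_F(z)=\mathrm{Tr}\,F(z)\in\{0,1\}$. We use only that the trace $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ is linear and onto.

Draw $G_1,\dots,G_b$ independently and uniformly from $\mathcal P_{k-1}$, and set

$$
\Lambda=\{z\in\mathbb F^M:\ z_l^k=G_l(z),\ l=1,\dots,b\},\qquad \pi=Q^{-b}.
$$

**Lemma A.1.** *Assume (2).*

*(i) For any $k$ distinct points $z$, the events $\{z\in\Lambda\}$ are independent and have probability $\pi$.*

*(ii) Let $F$ be uniform on $\mathcal P_r$, and let $\Lambda_1,\dots,\Lambda_n$ be independent copies of $\Lambda$, independent of $F$. Suppose that $\widehat\omega:\mathbb F^M\to\{0,1\}$ is computed from $(\Lambda_i,F|_{\Lambda_i})_{i\le n}$ and independent randomness. With probability at least $1/3$, it differs from $\omega_F$ on at least a fraction $1/16$ of $\mathbb F^M$.*

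*Proof.* Given $k$ distinct points, a product of $k-1$ affine functions can be chosen to be nonzero at any prescribed one and zero at the others. Evaluation therefore maps $\mathcal P_{k-1}$ onto $\mathbb F^k$. The $kb$ values of $G_1,\dots,G_b$ at these points are independent and uniform, which proves (i).

For (ii), condition on the sets $\Lambda_i$. Replacing $z_l^k$ by $G_l(z)$ lowers the degree of a monomial and preserves its values on $\Lambda$. By repetition, every $F\in\mathcal P_r$ agrees on $\Lambda$ with a member of $\mathcal P_r$ in which $z_1,\dots,z_b$ have exponents below $k$. Restriction to $\Lambda$ thus has rank at most $k^b\binom{r+M-b}{M-b}$. On the other hand, by (2),

$$
\dim\mathcal P_r=\binom{r+M-b}{M-b}\prod_{l=M-b+1}^{M}\frac{r+l}{l}
>\binom{r+M-b}{M-b}\Big(\frac rM\Big)^b
\ge nk^b\binom{r+M-b}{M-b}.
$$

Hence some nonzero $F^*\in\mathcal P_r$ vanishes on every $\Lambda_i$. A nonzero polynomial of degree at most $r$ vanishes on at most a fraction $r/Q\le1/4$ of $\mathbb F^M$ (Schwartz, 1980).

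Replace $F$ by $F+uF^*$, where $u$ is independent and uniform on $\mathbb F$. This preserves the law of $F$, and the observations do not depend on $u$. Wherever $F^*(z)\ne0$, the bit $\omega_{F+uF^*}(z)$ is fair conditionally on $F$. The expected fraction of errors is therefore at least $3/8$. That fraction is at most one, so it reaches $1/16$ with probability at least $(3/8-1/16)/(15/16)=1/3$. ∎

**Lemma A.2.** *Assume (2). Divide the pixels into $Q^M$ groups of equal size, and let $z(\mathbf X_j)\in\mathbb F^M$ label the group of $\mathbf X_j$. Let $\Psi$ take values in $[0,1]$ and equal one on at least a fraction $\kappa$ of each group. Let $\delta>0$. Suppose that, for each $F\in\mathcal P_r$, the class $\mathcal K$ contains a function with*

$$
f_F(\mathbf X_j)=\delta\,\Psi(\mathbf X_j)\,\omega_F(z(\mathbf X_j)),\qquad j\le N. \tag{3}
$$

*Then $\mathcal R(\mathcal K,\mathcal E)\ge\kappa\delta^2/64$ in each of the following cases:*

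*(i) $\mathcal E=\mathcal E_k(\phi)$ and $\delta^2I_\phi N/Q^M\le\pi^2$;*

*(ii) $\mathcal E=\mathcal V_\nu$ and $\delta^2\le\pi\min(1,Q^MN^{-\nu})$.*

*Proof.* For each $F$ we construct an admissible law under which image $i$ can be simulated from $(\Lambda_i,F|_{\Lambda_i})$.

*Case (i).* For a group $z$ and $\omega\in\{0,1\}$, let $P_{z,\omega}$ be the product over that group of the densities $\phi(\cdot-\delta\Psi(\mathbf X_j)\omega)$. By the Cauchy–Schwarz inequality,

$$
\int\big\{\sqrt{\phi(y-u)}-\sqrt{\phi(y)}\big\}^2dy\le u^2I_\phi/4.
$$

Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. Thus $P_{z,0}$ and $P_{z,1}$ are within total variation distance $\pi$. Normalize their common part $P_{z,0}\wedge P_{z,1}$ to a probability measure $R_z$. There are then probability measures $R_{z,\omega}$ with

$$
P_{z,\omega}=(1-\pi)R_z+\pi R_{z,\omega}. \tag{4}
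$$

Given $\Lambda_i$, draw the groups of image $i$ independently. Use $R_{z,\omega_F(z)}$ if $z\in\Lambda_i$, and $R_z$ otherwise. For fixed $F$, Lemma A.1(i) and (4) show that any $k$ groups are independent with laws $P_{z,\omega_F(z)}$. Hence any $k$ of the errors $Y_{ij}-f_F(\mathbf X_j)$ are independent with density $\phi$.

*Case (ii).* Set

$$
Y_{ij}=\pi^{-1}\,\mathbb I\{z(\mathbf X_j)\in\Lambda_i\}\,f_F(\mathbf X_j).
$$

The errors are centered, have variance at most $\delta^2/\pi\le1$, and are uncorrelated across groups. Each diagonal block of $\mathrm{Cov}(\boldsymbol\epsilon_1)/N$ has trace at most $\delta^2/(\pi Q^M)\le N^{-\nu}$. So (B2) holds.

In both cases the images are i.i.d. for fixed $F$. Given an estimator $\widehat f$, restrict it to the pixels of group $z$ at which $\Psi=1$. Put $\widehat\omega(z)=1$ if this vector is closer in Euclidean norm to the constant $\delta$ than to zero, and put $\widehat\omega(z)=0$ otherwise. Each wrong bit contributes at least $\kappa\delta^2/(4Q^M)$ to $\|\widehat f-f_F\|_N^2$. By Lemma A.1(ii), there is an $F$ for which the loss is at least $\kappa\delta^2/64$ with probability at least $1/3$. ∎

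### A.2 A compositional representation

Suppose now that $Q=Q_0^t$, where $t\ge2$ is a multiple of $d$. Let $\mathbb F_0$ be the subfield with $Q_0$ elements. Put

$$
v=rt,\qquad S=Q_0^M,\qquad J=S^{t/d},
$$

and assume that $Q_0\ge v$. Note that $J^d=Q^M$.

**Lemma A.3.** *There are $\mathbb F_2$-linear maps $A_1,\dots,A_v:\mathbb F^M\to\mathbb F_0^M$ such that every $F\in\mathcal P_r$ satisfies*

$$
\omega_F(z)=\sum_{\tau=1}^vh_\tau(A_\tau z)\pmod 2
$$

*for some functions $h_\tau:\mathbb F_0^M\to\{0,1\}$.*

*Proof.* Choose $\zeta$ with $\mathbb F=\mathbb F_0(\zeta)$. Each $z\in\mathbb F^M$ has a unique expansion $\sum_{i<t}z^{(i)}\zeta^i$ with $z^{(i)}\in\mathbb F_0^M$. Put $z[T]=\sum_{i<t}z^{(i)}T^i$. The polynomial $F(z[T])$ has degree at most $r(t-1)<v$.

Take distinct $\xi_1,\dots,\xi_v\in\mathbb F_0$. Lagrange interpolation gives coefficients $c_\tau\in\mathbb F$, independent of $z$ and $F$, with

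$$
F(z)=F(z[\zeta])=\sum_\tau c_\tau F(z[\xi_\tau]).
$$

Set $A_\tau z=z[\xi_\tau]$ and $h_\tau(y)=\mathrm{Tr}(c_\tau F(y))$. ∎

Divide the unit cube into the cells $\prod_l(i_l/J,(i_l+1)/J]$, where $0\le i_l<J$, assigning $x_l=0$ to $i_l=0$. Map the binary digits of $(i_1,\dots,i_d)$ to $\mathbb F^M$ by an $\mathbb F_2$-linear isomorphism. This defines a label $z(\mathbf x)$. The *core* of a cell is the concentric closed cube of side $1/(4J)$.

**Lemma A.4.** *There are $c_1>0$ and $C_1\ge1$, depending only on $d$ and $\boldsymbol\beta$, and a function $\Psi:[0,1]^d\to[0,1]$ equal to one on every core, with the following property. If $w\ge v$ and $0<\delta\le c_1J^{-\bar\beta}S^{-C_1}$, then $\delta\Psi(\mathbf x)\omega_F(z(\mathbf x))$ belongs to $\mathcal A(w)$ for every $F\in\mathcal P_r$.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and vanishes outside $(-1/2,1/2)$. Call

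$$
T(y)=\sum_{i\in\mathbb Z}a_i\chi(y-i),\qquad a_i\in[0,1],
$$

a *table*. Derivatives of each order are bounded uniformly over all tables. So there is $c\in(0,1]$ such that $y\mapsto\eta T(Dy+y_0)$ lies in $\mathcal H_\ell$ whenever $D\ge1$ and $0<\eta\le cD^{-\beta_\ell}$. For $v'\le v$ and $0<\eta\le1$, taking $D=v'/\eta$ gives

$$
\eta U_1,\dots,\eta U_{v'}\in\mathcal A_{\ell-1}
\ \Longrightarrow\
\eta'\,T(U_1+\dots+U_{v'})\in\mathcal A_\ell
\quad\text{for }0<\eta'\le c(\eta/v)^{\beta_\ell}. \tag{5}
$$

Identify $\mathbb F_0^M$ with $\mathbb F_2^{\log S}$. By linearity, $A_\tau z(\mathbf x)=\sum_{l\le d}y_{\tau l}(i_l)$ for some bit vectors $y_{\tau l}(i)$. Let $[y]$ be the integer whose digits in base $d+1$ are the bits of $y$, so that $[y]<B:=S^{\log(d+1)}$. Adding $d$ such integers produces no carries. Hence $\sum_l[y_{\tau l}(i_l)]$ determines $A_\tau z(\mathbf x)$, and some table $T_\tau$ maps this integer to $h_\tau(A_\tau z(\mathbf x))$.

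For $1\le\tau\le v$ and $l\le d$, define

$$
\begin{aligned}
U_{\tau l}&=\sum_{i=0}^{J-1}[y_{\tau l}(i)]\,\chi(Jx_l-\tfrac12-i), &\qquad U_{0l}&=\sum_{i\text{ odd}}\chi(2Jx_l-i),\\
V_\tau&=T_\tau\Big(\sum_lU_{\tau l}\Big), & V_0&=\chi\Big(\sum_lU_{0l}-d\Big),\\
W_1&=\sum_{i\text{ odd}}\chi\Big(\sum_{\tau=1}^vV_\tau-i\Big), & W_0&=\chi(V_0-1).
\end{aligned}
$$

Finally, put $f=\delta\chi(W_0+W_1-2)$ and $\Psi=\chi(W_0-1)$. The function $\Psi$ does not depend on $F$.

With $\eta_0=c(2J)^{-\beta_0}/B$, all the functions $\eta_0U_{\tau l}$ and $\eta_0U_{0l}$ lie in $\mathcal A_0$. Apply (5) three times, with $\eta_\ell=c(\eta_{\ell-1}/v)^{\beta_\ell}$, noting that $v\ge\max(d,2)$. This shows that $f\in\mathcal A_3$ for $\delta\le\eta_3$. Since $v\le S$, we have $\eta_3\ge c_1J^{-\bar\beta}S^{-C_1}$ for suitable $c_1,C_1$.

It remains to identify $f$. Let $u_l=Jx_l-\tfrac12-i_l$, so that $U_{0l}=\chi(2u_l)$.

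If some $|u_l|\ge1/4$, then $V_0=W_0=0$, and $f=\Psi=0$.

Otherwise $U_{\tau l}=[y_{\tau l}(i_l)]$ for all $\tau\ge1$ and all $l$. Lemma A.3 then gives $W_1=\omega_F(z(\mathbf x))\in\{0,1\}$, and so $f=\delta\Psi W_1$.

On a core, all $|u_l|\le1/8$, which gives $V_0=W_0=\Psi=1$. ∎

### A.3 Proof of Theorem 3.1

Fix a multiple $t\ge2$ of $d$ with $2C_1/t\le\varepsilon/3$. Let $b$ be the least positive integer with $b^b\ge n$. Since $b^b\le4(b-1)^{2(b-1)}$ for $b\ge2$, both $b^b$ and $2^b$ are at most $(2n)^2$. Put $M=tb$ and $r=kMb$. Then $r\ge kMn^{1/b}$, and

$$
v=rt=kt^2b^2\le4kt^2\log^2(2n).
$$

Taking $C=4kt^2$ ensures that $w\ge v$.

Let $J_*=N^{1/(2\bar\beta+d)}$, and let $Q_0$ be the largest power of two with $Q_0^{tM}\le J_*^d$. For a constant $C_2$ depending only on $k$ and $t$,

$$
(2v)^{tM}=\{(2kt^2)^b\,b^{2b}\}^{t^2}\le(2n)^{C_2}.
$$

For $n\le N^c$, with $c$ small and $N$ large, this is at most $J_*^d$. Thus $Q_0\ge v$ and $Q=Q_0^t\ge4r$. So (2) and the conditions of Section A.2 hold. Moreover,

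$$
(2n)^{-2t^2}J_*^d\le2^{-tM}J_*^d\le J^d\le J_*^d,\qquad \pi^{-1}=S=J^{d/t}\le N^{1/t}.
$$

For large $N$, the ratio $m/J$ is a power of two and is at least $8$. The cells then contain equally many pixels, and the cores contain at least a fraction $4^{-d}$ of them.

Take

$$
\delta=c_2(J^d/N)^{1/2}S^{-C_1},\qquad c_2=\min(c_1,I_\phi^{-1/2}).
$$

Since $J\le J_*$, we have $J^d/N\le J^{-2\bar\beta}$, so Lemma A.4 applies. Also $\delta^2I_\phi N/Q^M\le S^{-2}=\pi^2$. Lemma A.2(i) now gives

$$
\mathcal R\big(\mathcal A(w),\mathcal E_k(\phi)\big)\ \ge\ 4^{-d-3}c_2^2\,(2n)^{-2t^2}\,N^{-\varepsilon/3}\,N^{-2\bar\beta/(2\bar\beta+d)}.
$$

Decrease $c$ so that $2t^2c\le\varepsilon/3$, and take $N$ large. ∎

### A.4 Proof of Proposition 3.2, and the Gaussian rate for networks

(i) Every $f\in\mathcal A(w)$ satisfies $|f(\mathbf x)-f(\mathbf x')|\le|\mathbf x-\mathbf x'|_\infty^{\bar\beta}$. The known function $g(u)=\mathbb E\arctan(u+\epsilon_{11})$ has derivative between a positive constant and one on $[0,1]$.

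Use cells of side $1/J$, where $J$ is the largest power of two not exceeding $N^{1/(2\bar\beta+d)}$. Average $\arctan Y_{1j}$ over each cell, project onto $[g(0),g(1)]$, and apply $g^{-1}$. By pairwise independence, the expected loss is $O(J^{-2\bar\beta}+J^d/N)$. Markov's inequality finishes the proof.

(ii) We use a standard bound. Suppose that a class has an $\eta$-net of size at most $\exp(H)$, with $H\ge1$, and that the errors are Gaussian and satisfy (B2). Let $f^*$ be a net point nearest to $f_0$, and let $\bar{\boldsymbol\epsilon}$ be the average error vector. By a union bound, with probability at least $3/4$, every net point $f$ satisfies

$$
\langle\bar{\boldsymbol\epsilon},f-f^*\rangle_N\le C\|f-f^*\|_N\{H/(nN^\nu)\}^{1/2}.
$$

On this event, least squares over the net has loss at most

$$
C\{\eta^2+H/(nN^\nu)\}. \tag{6}
$$

The sup-norm entropy of $\mathcal H_\ell$ at scale $u\le1$ is $O(u^{-1/\beta_\ell})$. Approximate the functions in layer $\ell$ to accuracy $\eta^{\beta_\ell/\beta_\ell^*}$, one layer at a time. This changes the composition by at most $4\eta$. There are at most $4w^3$ univariate functions, and $\exp\{O(w^3)\}$ choices of tree and input coordinates. Hence $H=O(w^3\eta^{-2/\theta})$ for $\eta\le1$. Optimizing (6) with $\nu=1$ proves (ii), the case $w^3>nN$ being trivial. ∎

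For networks, Lemma 5 of Schmidt-Hieber (2020), applied after inactive units are removed, bounds the sup-norm entropy at scale $\eta\le1$ by $Cs\{L\log(2s)+\log(2d/\eta)\}$. Under (B3), at scale $N^{-\nu/2}$, we may therefore take

$$
H\asymp s\log^2N. \tag{7}
$$

Together with (6), this gives the Gaussian rate quoted after Theorem 3.3.

### A.5 Proof of Theorem 3.3

Fix positive integers $M,b$ with $1<M/b<\alpha$. For the first assertion take $k=2$. Let $r=\lceil kMn^{1/b}\rceil$, and let $Q=2^a$ be the largest power of two with $Q^M\le N^\nu$. Since $\gamma>M/b$, condition (2) holds for large $n$. We realize (3) by a network, with $\Psi=1$ and any $\delta\in(0,1]$.

*Step 1: labels.* We extract bits with the tent map, as in Telgarsky (2016). For a grid coordinate $x_l$, put

$$
y_0=x_l-\frac1{2m},\qquad y_{i+1}=2\sigma(y_i)-4\sigma(y_i-\tfrac12).
$$

For $i\le\log m$, the number $y_i\in(0,1)$ is an odd multiple of $2^i/(2m)$. Thus $y_{\log m}=1/2$, while $|y_i-1/2|\ge1/(2m)$ for $i<\log m$. The bits $\mathbb I\{y_i>1/2\}$, $i<\log m$, determine $y_0$ by backward recursion.

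Each bit equals $\sigma(u)-\sigma(u-1)$, where $u=2m\,\sigma(y_i-1/2)$ is computed by repeated doubling. A network of depth $O(\log N)$ with $O(\log^2N)$ units therefore maps the grid bijectively onto $\{0,1\}^{\log N}$. Let the first $aM$ bits form the label in $\mathbb F^M$. The resulting groups have equal size.

*Step 2: the polynomial.* The maps $z_l\mapsto z_l^{2^i}$ are $\mathbb F_2$-linear. A monomial of degree at most $r$ is a product of at most $M(1+\log r)$ such powers. Linear and bilinear maps on $a$ bits have AND/XOR circuits of fan-in two, size $O(a^3)$ and depth $O(\log a)$.

Compute each monomial by a balanced product tree, multiply by its coefficient, and take the trace. Then add the at most $(r+1)^M\le N$ resulting bits by a balanced XOR tree. This computes $\omega_F$ with $O(n^{M/b}\log^4N)$ gates and depth at most $\log N+o(\log N)$.

On bits, AND is $\sigma(u+u'-1)$ and XOR is $\sigma(u-u')+\sigma(u'-u)$. Nonnegative values pass unchanged through a ReLU unit. Apply $u\mapsto\delta\sigma(1-\sigma(1-u))$ at the end, so that the output lies in $[0,1]$ for every input. The resulting layered network has $O(n^{M/b}\log^5N)$ nonzero parameters, each at most $4$ in absolute value. For large $n$, its number $L'$ of affine layers is at most an absolute constant times $\log N$.

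*Step 3: normalization.* Divide all weights by $8$, and divide the shifts in the $l$-th affine layer by $8^l$. The parameter constraint now holds, and the output is multiplied by $8^{-L'}$. Restore it with $3L'+O(1)$ doubling layers of width two, unit weights and zero shifts. Pad the depth with identity units and the widths with inactive units. Since $M/b<\alpha$, the network has $o(s)$ nonzero parameters and belongs to $\mathcal F(L,\mathbf p,s)$.

*Step 4: the bounds.* We have $Q^MN^{-\nu}>2^{-M}$ and $\pi\ge N^{-\nu b/M}$. Lemma A.2(ii), with $\delta^2=2^{-M}\pi$, gives the lower bound $2^{-M-6}N^{-\nu b/M}$. When $\nu=1$, Lemma A.2(i), with $\delta^2=\pi^2\min(1,2^{-M}/I_\phi)$, gives a constant multiple of $N^{-2b/M}$. Both assertions follow because $M/b$ can be arbitrarily close to $\alpha$. ∎

### A.6 Proof of Theorem 3.4

Write $\varsigma=N^{-\nu/2}$, drop the subscript $N$ from norms and inner products, and let $f_z$, $z\in\mathcal Z$, be the centers of the cover.

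*Step 1: reduction to a prior.* Replace each $Y_{ij}$ by $\lfloor Y_{ij}+U_{ij}\rfloor$, where the $U_{ij}$ are independent and uniform on $[0,1]$. This rounding is conditionally unbiased and adds variance at most $1/4$, independently across pixels. The rounded images $\mathbf Y_i\in\mathbb Z^N$ satisfy

$$
\mathbb E\mathbf Y_i=f_0,\qquad \mathrm{Var}\langle u,\mathbf Y_i\rangle\le2\varsigma^2\|u\|^2,\qquad \mathbb E\|\mathbf Y_i\|^2\le3. \tag{8}
$$

Randomized rules from this countable sample space to $\mathcal Z$ form a compact convex set in the product topology. Each error probability is continuous and affine in the rule. By the minimax theorem (Sion, 1958), it suffices to attain the claimed loss with probability at least $7/8$ under every finitely supported prior on $\Theta=(f_0,\text{error law})$. The rule may depend on that prior.

Fix such a prior, and let $Z=Z(\Theta)$ satisfy $\|f_Z-f_0\|\le\varsigma$.

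*Step 2: an image that adds little information.* Put $n_1=\lfloor n/2\rfloor\ge n/3$. The entropy of $Z$ is at most $H$. By the chain rule, there is a deterministic $i_0<n_1$ such that, with $\mathcal D=(\mathbf Y_1,\dots,\mathbf Y_{i_0})$,

$$
I(Z;\mathbf Y_{i_0+1}\mid\mathcal D)\le3H/n.
$$

Let $\mu$ be the law of $\mathbf Y_{i_0+1}$ given $\mathcal D$, and let $\mu_z$ be its law given $\mathcal D$ and $Z=z$. *Retain* $z$ if it has positive posterior probability and $\mathrm{KL}(\mu_z\|\mu)\le48H/n$. By Markov's inequality, $Z$ is retained with probability at least $15/16$.

Each $\mu_z$ is a mixture of laws satisfying (8) whose means are within $\varsigma$ of $f_z$. Hence

$$
\int\langle u,y-f_z\rangle^2d\mu_z\le3\varsigma^2\|u\|^2,\qquad\int\|y\|^2d\mu_z\le3. \tag{9}
$$

The negative part of $\ln(d\mu_z/d\mu)$ has $\mu_z$-mean at most one. For retained $z$, the positive part therefore has mean at most $49H/n$. Put $D=196H/n$. By Markov's inequality, the set

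$$
\{y:\ \mu_z(y)\le e^D\mu(y),\ \|y\|^2\le12\}
$$

has $\mu_z$-mass at least $1/2$. Let $\widetilde\mu_z$ be $\mu_z$ conditioned on this set, and let $g_z$ be its mean. Jensen's inequality and (9) give

$$
\widetilde\mu_z\le2e^D\mu,\qquad\|g_z-f_z\|^2\le6\varsigma^2. \tag{10}
$$

*Step 3: estimating inner products.* Let $G=\lceil8(D+2\ln N)\rceil$. Then $G=O(H/n)$, and $G\le n_1$ if $c$ is small. From the last $n_1$ images, which are disjoint from $\mathcal D$, form $G$ blocks of size $\lfloor n_1/G\rfloor\ge n/(6G)$.

For $\|y\|^2\le12$, let $\widehat M(y)$ be the median of the block means of $\langle y,\mathbf Y_i\rangle$, clipped to $[-4,4]$. Put $\eta=24\varsigma(G/n)^{1/2}$. Conditionally on $(\Theta,\mathcal D)$, Chebyshev's inequality shows that each block mean misses $\langle y,f_0\rangle$ by more than $\eta$ with probability at most $1/4$. Since $|\langle y,f_0\rangle|\le4$, Hoeffding's inequality gives

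$$
\mathbb P\big(|\widehat M(y)-\langle y,f_0\rangle|>\eta\mid\Theta,\mathcal D\big)\le e^{-G/8}.
$$

The measure $\mu$ depends only on $\mathcal D$. So, with probability at least $15/16$, the set of such exceptional $y$ has $\mu$-mass at most $16e^{-G/8}$. By (10), it then has $\widetilde\mu_z$-mass at most $32N^{-2}$ for every retained $z$. Simultaneously for these $z$,

$$
\Big|\int\widehat M\,d\widetilde\mu_z-\langle g_z,f_0\rangle\Big|\le\eta+256N^{-2}\le2\eta. \tag{11}
$$

The last step uses $\eta\ge24\sqrt G/N$ and $G\ge1568$.

*Step 4: selection.* Let $\widehat z$ minimize $\|g_z\|^2-2\int\widehat M\,d\widetilde\mu_z$ over the retained indices, choosing arbitrarily if there are none. With probability at least $7/8$, the index $Z$ is retained and (11) holds. On that event,

$$
\|g_{\widehat z}-f_0\|^2\le\|g_Z-f_0\|^2+8\eta.
$$

By (10), $\|f_{\widehat z}-f_0\|^2\le C(\varsigma^2+\eta)$. Since $n\le N^\nu$, we have $\varsigma^2\le\eta\le C\varsigma\sqrt H/n$. This proves the first assertion.

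For $s=\lfloor n^2/\log^3n\rfloor$, (7) gives $H\asymp n^2/\log n$. The first assertion then bounds the risk by $O(N^{-\nu/2})$. Theorem 3.3 with $\alpha=2$ gives the matching lower bound. ∎

## References

Bhargava, V., Ghosh, S., Kumar, M. and Mohapatra, C. K. (2022). Fast, algebraic multivariate multipoint evaluation in small characteristic and applications. *Proc. STOC*.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* 39.

Catoni, O. and Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* 49.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* 35.

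Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. *Ann. Probab.* 2.

Kalogridis, I., Nagy, S. and Cavazzutti, M. (2026). Robust multidimensional location estimation from discretely sampled functional data. arXiv:2611.36467.

Kalogridis, I. and Van Aelst, S. (2023). Robust optimal estimation of location from discretely sampled functional data. *Scand. J. Stat.* 50.

Kedlaya, K. S. and Umans, C. (2011). Fast polynomial factorization and modular composition. *SIAM J. Comput.* 40.

Li, K. (2026). Generalized deep regression for repeated measurements. arXiv:2609.25605.

Peng, T., Prasadan, A. and Neykov, M. (2026). Robust mean estimation under star-shaped constraints with heavy-tailed noise. arXiv:2604.05063.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. SODA*.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.

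Schwartz, J. T. (1980). Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

Telgarsky, M. (2016). Benefits of depth in neural networks. *Proc. COLT*.

Wang, S. and Cao, G. (2022). Robust deep neural network estimation for multi-dimensional functional data. arXiv:2205.09604.

Wang, S., Cao, G. and Shang, Z. (2021). Estimation of the mean function of functional data via deep neural networks. *Stat* 10.

Yekhanin, S. (2012). Locally decodable codes. *Found. Trends Theor. Comput. Sci.* 6.
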